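\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\N}{{\mathbb N}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\uu}{{\mathsf u}}
\newcommand{\al}{{\mathsf a}}
\newcommand{\ww}{{\mathsf w}}
\newcommand{\Proof}{\noindent{\bf Proof. }}
\newcommand{\Cox}{\hfill$\Box$\bigskip}

\begin{document}

\title{Particle deposition on a graph without screening:\\
oscillating growth and undecidability of the law of large numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Particles are dropped independently and uniformly on the vertices of a fixed finite connected graph. Each settles in the lowest layer in which neither its vertex nor a neighbouring vertex is occupied. With screening, the maximal height is known to satisfy a strong law of large numbers and a Gaussian concentration bound. We show that without screening both can fail.

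For every $K$ we construct a graph on which, almost surely, the lower limit of the growth rate is the smallest value allowed by the clique number, while the upper limit is at least $K$ times as large. On another graph the variance of the height after $t$ particles is of order $t^2$ along a sequence of times. We also prove that no algorithm can decide, given the graph, whether the strong law holds. The graphs are large and specially built. The proof uses the unfilled parts of the deposit to drive a clock and to store the configuration of a counter machine.
\end{abstract}

\noindent\textit{Key--Words:} Random sequential adsorption, Multilayer parking, Frequency assignment, First-fit colouring, Law of large numbers, Undecidability.

\section{Introduction}

In a multilayer deposition model, particles arrive at random on the vertices of a graph and are stacked in layers. Two particles in the same layer may not sit on equal or adjacent vertices. With screening, a new particle lands above everything in its neighbourhood. Without screening, it passes through the deposit and settles in the lowest layer that has room for it. The second rule is that of sequential frequency assignment \cite{DF}, and in graph theory it is called first-fit colouring. The basic observable is the maximal height, which in frequency assignment is the bandwidth in use.

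With screening, the long-time behaviour on a fixed finite connected graph is well understood \cite{AAK,Br,FFK}. Fleurke, Formentin and K\"ulske \cite{FFK} proved a strong law of large numbers and Gaussian concentration for the maximal height. They extended both to rules which allow adsorption down to a fixed finite depth, provided that screened deposition keeps a probability bounded away from zero. Much less is known when screening is absent altogether. The first two layers on $\Z$ are solved in \cite{FK}, the three-site path is solved in \cite{FvE}, and a related model is studied numerically in \cite{NP}. In these examples higher layers are packed better than the first one, so the deposit organizes itself as it grows. First-fit colouring in random order has also been studied on graphs of growing size \cite{Ku,Ye}. These works leave open whether, on a fixed finite graph, the height has an asymptotic speed at all.

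We show that in general it does not, even for independent uniform droppings. The deposit can alternate forever between periods in which it is asymptotically optimal and periods in which it is too high by an arbitrarily large factor. Moreover, the set of graphs on which the strong law holds is not decidable. So the theorem of \cite{FFK} cannot be replaced, in the absence of screening, by any algorithmic criterion on the graph.

The reason is that holes are never buried. A vertex can accumulate a stock of usable holes proportional to the elapsed time, and the relative sizes of these stocks determine how new layers are packed. We arrange three stocks so that they run along an expanding spiral, which serves as a clock. The clock periodically switches other parts of the graph from an optimal to a wasteful way of packing. It also drives exact operations on further stocks, and these simulate a counter machine.

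Several of the ideas come from queueing theory. Read layer by layer, the model is a greedy scheduling rule, similar to the longest-queue-first rule analysed by Dimakis and Walrand \cite{DW}. Expanding cycles are the mechanism behind the unstable networks of Lu and Kumar \cite{LK} and of Rybko and Stolyar \cite{RS}. Gamarnik \cite{Ga} used counter machines to prove undecidability of stability for constrained random walks, and Gamarnik and Katz \cite{GK} did so for priority networks with deterministic arrivals. The simulation of machines by piecewise linear maps goes back to \cite{KCG,SS}. In our setting the rule is fixed, the start is empty and all arrivals are random. The only thing we may choose is an unweighted graph.

\section{The model and the main results}

\subsection{Deposition without screening}

Let $G$ be a finite connected graph with vertex set $V$, and let $v_1,v_2,\dots$ be independent and uniform on $V$. We start from the empty configuration. The $t$-th particle is placed at $(v_t,k)$, where $k\ge1$ is the least integer such that no earlier particle occupies $(w,k)$ with $w$ equal or adjacent to $v_t$. Let $m(t)$ be the maximal height after $t$ particles.

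Particles dropped on a clique occupy different layers. If $\omega(G)$ is the clique number, then almost surely
\[
\liminf_{t\to\infty}\frac{m(t)}{t}\ \ge\ \gamma_G:=\frac{\omega(G)}{|V|}.
\]

\subsection{Counter machines}

A counter machine has a finite set $Q$ of states and $d$ counters with values in $\N_0$. It has a set ${\cal I}\subset Q\times\{0,1\}^d$, and to each $\iota=(a,\epsilon)\in{\cal I}$ it assigns a new state $a'(\iota)$ and an increment $\Delta(\iota)\in\{-1,0,1\}^d$, with $\Delta_i(\iota)\ge0$ if $\epsilon_i=0$. In the configuration $(a,c)\in Q\times\N_0^d$, put $\epsilon_i=1_{c_i>0}$ and $\iota=(a,\epsilon)$. If $\iota\in{\cal I}$ the machine moves to $(a'(\iota),c+\Delta(\iota))$. Otherwise it halts.

The machine is \emph{mortal} if it eventually halts from every configuration. We use the known fact that no algorithm decides whether a given counter machine is mortal \cite{Ho,BBKPT}.

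\subsection{Main results}

\begin{theorem}\label{T1}
\begin{enumerate}
\item For every integer $K\ge2$ there is a finite connected graph $G$ such that almost surely
\begin{equation}\label{osc}
\liminf_{t\to\infty}\frac{m(t)}t=\gamma_G
\qquad\text{and}\qquad
\limsup_{t\to\infty}\frac{m(t)}t\ge K\gamma_G .
\end{equation}
\item There is a finite connected graph for which $\limsup_{t\to\infty}t^{-2}\,{\rm Var}\,m(t)>0$.
\end{enumerate}
\end{theorem}

The second part excludes every bound of the form $\P(|m(t)-\E m(t)|>y)\le2e^{-cy^2/t}$ on that graph.

\begin{theorem}\label{T2}
Fix an integer $K\ge2$. There is an algorithm which turns each counter machine into a finite connected graph $G$ with the following properties.
\begin{enumerate}
\item If the machine is mortal, then $m(t)/t\to\gamma_G$ almost surely.
\item If it is not mortal, then \eqref{osc} holds with positive probability, and $m(t)/t\to\gamma_G$ holds with positive probability.
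\end{enumerate}
Consequently no algorithm decides, given a finite connected graph, whether $m(t)/t$ converges almost surely.
\end{theorem}

\noindent{\bf Remark. } Our graphs are very large and contain large cliques. We make no claim about lattices or about graphs of small degree.

\section{Oscillating growth - the proof}

\subsection{Filling the layers one at a time}

We work with weighted graphs in continuous time. Each vertex $v$ has a rational rate $p_v>0$ and receives particles according to a Poisson process $\Pi_v$ of that rate. These processes are independent. Let $\bar m(t)$ be the maximal height at time $t$.

After a linear change of time the rates are integers. Replace each $v$ by a clique of $p_v$ vertices, and join two such cliques completely when the original vertices are adjacent. The uniform model on the new graph has the same heights as the weighted model observed at its arrival times. Its clique number is the largest total rate of a clique in the weighted graph. It is therefore enough to study $\bar m(t)/t$, with this largest rate in place of $\gamma_G$.

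Consider the deposit after all particles have arrived, and remove layers $1,\dots,k-1$. The arrival time $\tau_v$ of the first remaining particle at $v$ is called the \emph{level} of $v$. We say that $v$ is \emph{below} $w$ if $\tau_v<\tau_w$.

\begin{lem}
Layer $k$ is obtained by scanning the vertices in order of increasing level and accepting each vertex that has no accepted neighbour. In particular it is a maximal independent set.
\end{lem}

\Proof The remaining particles are exactly those which try layer $k$, and they do so in order of arrival. Only the first one at each vertex can succeed, because a later one is excluded either by the first one or by whatever excluded the first one. \Cox

We say that the layer \emph{serves} the accepted vertices. It is \emph{led} by the lowest vertex and is \emph{opened} at the level of that vertex. Thus $\bar m(t)$ is the number of layers opened by time $t$. Let $N_v(t)$ count those of them which serve $v$, and let $\tau_v(t)$ be the level of $v$ after they are removed. This is the time of arrival number $N_v(t)+1$ at $v$, so almost surely
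\begin{equation}\label{level}
\tau_v(t)>t,\qquad N_v(t)\ge\Pi_v(t),\qquad \tau_v(t)=(1+o(1))N_v(t)/p_v .
\end{equation}

\subsection{Construction of the graph}\label{constr}

The graph consists of gadgets, variables and coins. The gadgets can be packed well or badly. The variables decide which of the two happens, and the coins open the layers in which the variables move.

\medskip\noindent{\bf Gadgets.} Put $r=1000K$. Fix a triangle-free graph $F$ on $f$ vertices whose independence number is at most $f/(400r^3)$. Such graphs exist by \cite{Er}. Choose a rational $p>0$ such that $q=fp$ satisfies $(r+68)q\le1/200$. A gadget has the following vertices:
\begin{itemize}
\item a \emph{feed} $\alpha$ of rate $64q$;
\item \emph{gates} $g_c$, $c\in F$, of rate $4p$;
\item \emph{cells} $(j,c)$, $1\le j\le r$, $c\in F$, of rate $p$, where the cells with a given $c$ form the \emph{class} $c$;
\item two \emph{switches} $\pi,\kappa$ of rate $P$, to be fixed below.
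\end{itemize}
The gates form a clique, and $g_c$ is adjacent to all cells outside class $c$. Two cells are adjacent unless they lie in the same class or are of the form $(j,c),(j,c')$ with $cc'$ an edge of $F$. Since $F$ has no triangles, an independent set of three or more cells lies in one class. The switch $\pi$ is adjacent to $\kappa$ and to all cells.

The feed, the gates and the cells form the \emph{core}. We take $B$ gadgets, and join every core vertex to all vertices outside its own gadget.

\medskip\noindent{\bf Variables.} A variable is a set of $n$ vertices of rate $P$. It consists of a \emph{hub} and $n-1$ \emph{leaves} adjacent to the hub. There are three \emph{clock variables}, indexed by $\Z/3\Z$, and finitely many \emph{memory variables}. Let $\Lambda\ge2000$ be an odd integer with $\Lambda\ge3C_0$, where $C_0=C_0(K)$ comes from Lemma \ref{quiet}. Put
\[
\mu=\tfrac32(\Lambda+1),\qquad \eta=10^{-4}\mu^{-2},\qquad \beta=5/\eta,\qquad P=100(\beta n+3).
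\]
Set $b=1.2P$ for clock variables and $b=1.5P$ for memory variables.

\medskip\noindent{\bf Coins.} Each coin is a vertex with a \emph{menu}, which is a set of hubs, leaves and switches. A coin is adjacent to every other vertex outside its menu. The coins are the following.
\begin{enumerate}
\item[(a)] For each leaf $v$ with hub $h$, a coin with menu $\{v\}$ and rate $b-\beta\eta$, and a coin with menu $\{v,h\}$ and rate $\beta$. For each hub $h$, a coin with menu $\{h\}$ and rate $b-\beta(1-\eta)(n-1)$.
\item[(b)] The \emph{drive coin}, of rate $2$. Its menu induces a complete tripartite graph. Part $i$ consists of the hub of clock variable $i$ and $\mu$ leaves of clock variable $i-1$.
\item[(c)] The \emph{work coin}, of rate $1$. Its menu contains one leaf $s_i$ of each clock variable. These three \emph{sensors} form a triangle. The menu also contains three disjoint graphs $G_0,G_1,G_2$ on leaves of memory variables, and each vertex of $G_i$ is adjacent to the two sensors other than $s_i$. Finally it contains all switches $\kappa$. They are adjacent to $s_1$ and $s_2$, and possibly to one distinguished vertex of $G_0$, the \emph{brake}.
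\item[(d)] A coin of rate $2P+\frac12$ whose menu is the set of all switches $\pi$, and a coin of rate $2P$ whose menu is the set of all switches $\kappa$.
\end{enumerate}
We take $n$ so large that no leaf is used twice in (b) and (c). There are no further edges. The graph is connected.

The coins and the feeds form a clique. Let $\Gamma$ be its total rate. The rates of the coins do not depend on $B$, so we can choose $B$ with $\Gamma\le65qB$.

For the first part of Theorem \ref{T1} we take no memory variables and no brake. They are specified in Section \ref{S4}, and the lemmas of the present section hold for any choice of them.

\begin{lem}\label{order}
Almost surely, for all large $t$, the levels lie in $[1.1t,1.3t]$ for clock variables, in $[1.4t,1.6t]$ for memory variables, and in $[1.9t,2.1t]$ for switches. From some time on, each arrival at a coin opens a layer, and each other layer lies in one gadget and contains its feed. Moreover $N_\alpha(t)\le t/100$ for large $t$.
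\end{lem}

\Proof Each hub, leaf or switch $v$ belongs to an independent menu in (a) or (d). By maximality, a layer which serves that coin also serves $v$. Together with \eqref{level} this gives the lower bounds on the levels. Hence these vertices lead only finitely often.

After that, a coin is served only when it leads, so eventually each of its arrivals opens a layer. A layer led by a core vertex lies in its gadget, and contains the feed by maximality. Such layers are opened by arrivals in the core, whose total rate is at most $1/200$. The upper bounds on the levels follow by adding the rates of all coins, and of the core, that can serve $v$. \Cox

We call the layers containing $\alpha$ the \emph{layers of the gadget}. By the lemma,
\begin{equation}\label{count}
\bar m(t)=\sum_{\text{coins }v}\Pi_v(t)+\sum_{\text{feeds }\alpha}N_\alpha(t)+O(1).
\end{equation}

\subsection{The two modes of a gadget}

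When $\kappa$ stays below $\pi$, the gates force the cells to be served class by class, and no layer is wasted.

\begin{lem}\label{quiet}
There is a constant $C_0$, depending only on $K$, such that almost surely the following holds for all large $s_0$ and all $t\ge C_0s_0$. If $\kappa$ is below $\pi$ throughout $[s_0,t]$, then
\[
N_\alpha(t)=\Pi_\alpha(t),\qquad
\tau_g(t)\in[15t,17t]\ \text{ for gates }g,\qquad
\tau_v(t)\in[63t,65t]\ \text{ for cells }v.
\]
The first two statements remain true afterwards for as long as no cell leads and every layer of the gadget serves the lowest gate.
\end{lem}

\Proof In this proof all constants depend only on $r$ and $f$, and $t$ denotes a running time. At time $s_0$ all core vertices have $N_v\le Cps_0$.

While $\kappa$ is below $\pi$, every layer of the gadget contains $\kappa$ and not $\pi$. By maximality, a layer serving $g_c$ then serves the whole class $c$. So a cell $v$ of this class has $N_v(t)\ge N_{g_c}(t)-Cps_0$. The gate has four times the rate of the cell, and $N_{g_c}(t)\ge(4-o(1))pt$. By \eqref{level} there is a time $s_1=Cs_0$ after which every cell is above its own gate. From then on each layer of the gadget consists of $\alpha$, $\kappa$, the lowest gate and its class.

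Let $\theta(t)$ be the level of the lowest gate. All gate particles that arrived before $\theta(t)$ have been served. All those served after $s_1$ arrived before $\theta(t)$. Hence
\[
N_\alpha(t)=(4+o(1))\,q\,\theta(t)+O(qs_0).
\]
Also, every gate has level at most $\max\{Cs_0,(1+o(1))\theta(t)\}$, because it is served only when it is lowest.

Since $N_\alpha(t)\ge(64-o(1))qt$, there is a time $s_2=Cs_0$ after which $\theta(t)\ge15t$. From then on only $\alpha$ leads in the gadget. Its level at time $s_2$ is $O(s_0)$, and once this time has passed we have $N_\alpha=\Pi_\alpha$. It follows that all gates have level $16t+O(s_0)+o(t)$. Cells have $N_v=N_{g_c}+O(ps_0)$ and hence level $64t+O(s_0)+o(t)$. This gives the claim for large $C_0$.

After $s_1$, the computation for the feed and the gates used only that the lowest gate is served and that no cell leads. This proves the last assertion. \Cox

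When the order of the switches is reversed, $\pi$ holds the cells back while the gates move far ahead. The cells are then left to themselves, and they are mostly served in pairs.

\begin{lem}\label{pulse}
Almost surely the following holds for all large $s$. If $\kappa$ is below $\pi$ throughout $[s/C_0,s]$, and $\pi$ is below $\kappa$ throughout $[2s,22s]$, then $N_\alpha(330s)\ge70rqs$.
\end{lem}

\Proof We first follow the gadget during $[s,22s]$. All cells have level at least $63s$, so none of them leads. As long as the lowest gate is always served, Lemma \ref{quiet} keeps the gate levels in $[15t,17t]$.

Up to time $2s$ the gates are therefore below all cells. So the lowest gate is indeed served, and a cell is served only together with its own gate. At time $2s$ the cell levels are at most $65s+4(34s-15s)+o(s)\le150s$.

During $[2s,22s]$ the level of $\pi$ is less than $47s$. So $\pi$ is accepted, no cell is served, and again the lowest gate is served. At time $22s$, then, all gates have level at least $330s$ and all cells have level at most $150s$.

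Consider the layers opened after $22s$ which contain a cell particle that arrived before $330s$. They are all opened by time $330s$. They do not contain $\pi$, and the gates are scanned after time $330s$ in the order of levels. So the first cell accepted in such a layer is the lowest of all cells. Call the layer \emph{full} if it contains at least three cells, which then lie in one class.

Divide time into windows of length $1/(20r^2p)$. Call a cell particle \emph{crowded} if another particle of its class arrives in the same window. The expected number of crowded particles per window is at most $f/(400r^2)$.

Suppose that the first cell particles of two full layers are uncrowded, arrive in the same window, and sit at $(j,c)$ and $(j,c')$. Then $c\ne c'$, and we claim that $cc'$ is not an edge of $F$. Let $(j,c)$ belong to the earlier layer. In that layer the other cells of class $c$ have levels beyond the window, so $(j,c')$ is scanned before them and before the gates. If $cc'$ were an edge, then either $(j,c')$ would be accepted, or it would be excluded by an accepted cell outside class $c$. In both cases the layer would not be full.

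For each $j$ these classes thus form an independent set of $F$. So each window contains the first cell particles of at most $r\cdot f/(400r^3)$ full layers, apart from crowded particles. By the law of large numbers, the number of full layers is at most
\[
(1+o(1))\cdot330s\cdot20r^2p\cdot\frac{2f}{400r^2}\ \le\ 35qs .
\]
They serve at most $35rqs$ cell particles. But $(180+o(1))rqs$ cell particles arrive in $(150s,330s]$, and all of them lie in the layers under consideration. At least $140rqs$ of them are served at most two at a time. \Cox

\subsection{The vertices of a variable move together}

Put $y_v=P\tau_v$ for hubs and leaves. By Lemma \ref{order}, these numbers eventually follow a Markov jump process which we call the \emph{program}. In it, each coin of type (a), (b) or (c) fires at its rate, and its menu is scanned in order of increasing $y$. For the work coin, the lowest sensor $s_i$ is accepted first and then $G_i$ is scanned. Each accepted $y_v$ increases by an independent exponential variable of mean one. The switches are scanned last and have no influence on the program.

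For each integer $T$ and each choice of integers $n_v$, start a copy of the program at time $T$ from the $n_v$-th arrivals at the vertices $v$. Almost surely the deposition process eventually agrees with one of these countably many copies. So a statement that holds almost surely for the program, from every initial state, also holds for the deposition process. From now on $C$ and the constants in $O(\cdot)$ are deterministic and may depend on the graph.

The \emph{value} of variable $i$ is $x_i=\sum_{v\in i}y_v$. The \emph{spread} $R\ge0$ is given by
\[
R^2=\sum_i\sum_{v\in i}(y_v-x_i/n)^2 .
\]
If $x_j-x_i>2nR$, then every vertex of $i$ is below every vertex of $j$. The current service rates of a leaf $v$ and of its hub $h$ are
\begin{equation}\label{rates}
r_v=b+\beta(1_{y_v<y_h}-\eta)+\rho_v,\qquad
r_h=b-\beta\sum_{\text{leaves }v}(1_{y_v<y_h}-\eta)+\rho_h ,
\end{equation}
where $\rho\in[0,2]$ is the contribution of the drive and work coins. So $x_i$ has drift $nb+\sum_{v\in i}\rho_v$. For every hub and leaf, let $M_v$ be the martingale $y_v(t)-\int^tr_v$.

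Put $\delta=1/(1000n)$. For a time $T$ and a number $H_0\ge1$, let $E(t)=(H_0+t-T)^{1/3}$. Let ${\cal G}(T,H_0)$ be the event that, for all $T\le s\le t$ and all $v$,
\begin{equation}\label{good}
R(t)\le E(t),\qquad |M_v(t)-M_v(s)|\le\delta(t-s)+E(t).
\end{equation}

\begin{lem}\label{tie}
\begin{enumerate}
\item From any state, $R$ almost surely returns to a fixed bounded interval at arbitrarily large times.
\item As $H_0\to\infty$, the probability of ${\cal G}(T,H_0)$ tends to one, uniformly over states at time $T$ with $R\le H_0^{1/4}$.
\item On ${\cal G}(T,H_0)$, a given leaf is below its hub for a total time at most $2\eta(t-s)+E(t)$ in any interval $[s,t]\subset[T,\infty)$.
\end{enumerate}
\end{lem}

\Proof Fix a variable $i$ with hub $h$, and let $D=\sum_{v\in i}|y_v-y_h|$. Then $\sum_{v\in i}|y_v-x_i/n|\le2D$, and $D$ is at least the square root of the contribution of $i$ to $R^2$. By \eqref{rates},
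\[
\sum_{v\in i}(y_v-x_i/n)\,r_v\le-\beta\eta D+4D=-D .
\]
So the generator $\cal L$ satisfies ${\cal L}R^2\le C-2R$. Dynkin's formula gives the first claim.

The squared jumps of $R^2$ have mean rate at most $C(1+R^2)$. Hence ${\cal L}R^4\le2R^2(C-2R)+C(1+R^2)$, which is bounded above. It follows that
\[
\P\Bigl(\sup_{[T,T+t]}R\ge a\Bigr)\le\frac{R(T)^4+Ct}{a^4}.
\]
Summing over $t=2^jH_0$ controls the first condition in \eqref{good}. For the second, $\exp(\vartheta(\pm M_v(t)-\delta t))$ is a supermartingale for small $\vartheta>0$, and the oscillation of $M_v$ over a unit interval has an exponential tail. So the probability of a violation with $s\in[T+j,T+j+1]$ is at most $C\exp(-c(H_0+j)^{1/3})$. Summing over $j$ proves the second claim.

Finally, $y_v-x_i/n$ changes by at most $2E(t)$ on $[s,t]$. By \eqref{rates} and \eqref{good},
\[
\beta\int_s^t(1_{y_v<y_h}-\eta)\le3(t-s)+4E(t),
\]
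and this gives the third claim. \Cox

We also note a consequence of Doob's inequality on dyadic intervals. The bound
\begin{equation}\label{doob}
|M_v(t)-M_v(T)|\le t^{0.55}
\end{equation}
holds almost surely for all large $t$. It holds for all $t\ge T$ with a probability that tends to one as $T\to\infty$.

\subsection{The clock}

Indices of clock variables are read modulo $3$. We say that the clock \emph{starts at} $(T,H_0)$ if ${\cal G}(T,H_0)$ holds and, for some $k_0$,
\[
x_{k_0-1}(T)\ge x_{k_0}(T),\qquad x_{k_0+1}(T)-x_{k_0}(T)\ge H_0 .
\]
Put $t_{k_0}=T$. Let $t_{k+1}$ be the first time after $t_k$ at which $x_k\ge x_{k+1}$. The interval $[t_k,t_{k+1}]$ is \emph{phase} $k$, and $\ell_k$ is its length.

\begin{lem}\label{clock}
Let $H_0$ be a sufficiently large constant or larger. Suppose that the clock starts at $(T,H_0)$. Then all phases are finite, and:
\begin{enumerate}
\item $\ell_k$ is within $10\%$ of $(x_{k+1}-x_k)(t_k)/3$.
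\item $\Lambda/2\le\ell_{k+1}/\ell_k\le2\Lambda$ for $k>k_0$. This also holds for $k=k_0$ if $(x_{k_0-1}-x_{k_0})(T)\le H_0^{1/3}$.
\item Throughout phase $k$, except within distance $CE(t_{k+1})$ of its endpoints, variable $k$ is the lowest clock variable and $s_k$ is the lowest sensor.
\end{enumerate}
Moreover, from any initial state, the clock almost surely starts at $(T,H_0)$ for some $T$.
\end{lem}

\Proof Call a time \emph{faulty} if one of the $3\mu$ leaves in the drive menu is below its hub. At other times the drive coin would serve the part containing the lowest hub. If that part is $i$, then variable $i$ receives one service and variable $i-1$ receives $\mu$. The work coin serves one sensor. So at times that are not faulty we have:
\begin{enumerate}
\item[(i)] If $x_{k+1}-x_k>2nR$, then $x_{k-1}-x_k$ has drift at least $2-1=1$.
\item[(ii)] If also $x_{k-1}-x_k>2nR$, then $x_k-x_{k+1}$ has drift $3$, and $x_{k-1}-x_k$ has drift $2\mu-3=3\Lambda$.
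\end{enumerate}
At faulty times these drifts are wrong by at most $5\mu$. By Lemma \ref{tie} and \eqref{good}, faulty times and martingales together contribute an error of at most
\[
(30\mu^2\eta+2n\delta)(t-s)+CE(t)\le(t-s)/100+CE(t)
\]
on an interval $[s,t]$.

Assume inductively that at time $t_k$ we have $x_{k-1}\ge x_k$ and $H:=x_{k+1}-x_k\ge H_0+t_k-T$. Write $E=E(t_k+H)$, so that $E\le(2H)^{1/3}$. Let $\sigma$ be the first time after $t_k$ with $x_{k+1}-x_k\le2nE$, or $t_k+H$ if that is earlier.

By (i), $x_{k-1}-x_k>2nE$ from time $t_k+CE$ until $\sigma$. On this interval (ii) applies. Hence $\sigma-t_k$ is within $2\%$ of $H/3$, and $x_{k-1}-x_k$ has grown by $\Lambda H$, up to $2\%$.

For a further time of order $E$, variable $k-1$ stays far above the other two. So (i), with the index shifted by one, shows that $t_{k+1}\le\sigma+CE$. Jumps are $O(E)$ by \eqref{good}. At time $t_{k+1}$ we therefore have $0\le x_k-x_{k+1}\le CE$, and
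\[
(x_{k+2}-x_{k+1})(t_{k+1})=(x_{k-1}-x_k)(t_k)+\Lambda H(1+\vartheta),\qquad|\vartheta|\le0.1 .
\]
This continues the induction and proves the three assertions.

For the last claim, suppose that $R$ lies in the bounded interval of Lemma \ref{tie}. With probability at least $c(H_0)>0$, the only events in the next unit of time are these: each vertex of the two higher clock variables is served once by its one-vertex coin, and rises by an amount in $[H_0,H_0+1]$. The spread is then still bounded. So ${\cal G}$ holds from that moment with probability at least $1/2$, and the clock starts. There are such opportunities at arbitrarily large times, and L\'evy's zero--one law finishes the proof. \Cox

In particular, almost surely for all large $k$ and $t$,
\begin{equation}\label{geom}
\Lambda/3\le t_{k+1}/t_k\le3\Lambda,\qquad E(t)\le2t^{1/3}.
\end{equation}

\subsection{The clock drives the gadgets}

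Let $S(t)$ be the amount of time in $[0,t]$ at which a firing of the work coin would serve the switches $\kappa$. This happens when $s_0$ is the lowest sensor and the brake, if there is one, would not be accepted. Let $S_0(t)$ be the time spent up to $t$ in phases $k\equiv0\pmod3$.

\begin{prop}\label{output}
Almost surely the following implications hold.
\begin{enumerate}
\item If $S(t)=o(t)$, then $\bar m(t)/t\to\Gamma$.
\item If $S(t)=S_0(t)+o(t)$, then $\liminf\bar m(t)/t=\Gamma$, and $\bar m(t)\ge K\Gamma t$ on $[495t_k,990t_k]$ for all large $k\equiv0\pmod3$.
\end{enumerate}
\end{prop}

\Proof The work coin serves $\kappa$ a total of $S(t)+o(t)$ times up to time $t$. By (d) and Lemma \ref{order}, in every gadget and for large $t$,
\[
|N_\pi(t)-N_\kappa(t)-t/2+S(t)|\le t/50 .
\]
In the first case $\kappa$ is eventually always below $\pi$. The claim follows from Lemma \ref{quiet} and \eqref{count}.

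In the second case take a large $k\equiv0$ and put $s=1.5t_k$. On $[t_{k-1},s]$ we have $S(t)\le t_{k-2}+(t-t_k)^++o(t)\le0.35t$, so $\kappa$ is below $\pi$. On $[2s,22s]$ we have $S(t)\ge0.65t$, so $\pi$ is below $\kappa$. Also $s\ge C_0t_{k-1}$.

Lemma \ref{quiet} and \eqref{count} give $\bar m(s)=(\Gamma+o(1))s$. The bound $\liminf\bar m(t)/t\ge\Gamma$ holds because $\Gamma$ is the rate of a clique. For $330s\le t\le660s$, Lemma \ref{pulse} gives
\[
\bar m(t)\ge70rqBs-O(1)\ge K\cdot65qB\cdot660s\ge K\Gamma t .
\]
\Cox

If either case has positive probability, then no clique has total rate larger than $\Gamma$. So $\Gamma$ corresponds to $\gamma_G$. Without a brake, Lemma \ref{clock} shows that the second case holds almost surely. This proves the first part of Theorem \ref{T1}.

\section{Undecidability - the proof}\label{S4}

We now let the memory variables run a counter machine. When the machine halts, or when the memory holds something that is not a configuration, the brake is applied for good.

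\subsection{A counter machine as a piecewise linear map}

Encode the configuration $(a,c)$ as $(e_a,c)\in\R^Q\times\R^d$, where $e_a$ is a unit vector. For an arbitrary $\zeta=(\zeta^Q,c)\in\R^Q\times\R^d$ and $\iota=(a,\epsilon)\in{\cal I}$, put
\[
d_\iota(\zeta)=\|\zeta^Q-e_a\|_1+\sum_{i:\,\epsilon_i=0}|c_i|+\sum_{i:\,\epsilon_i=1}(1-c_i)^+,
\qquad
\chi_\iota=(2-4d_\iota)^+-(1-4d_\iota)^+ ,
\]
and define
\[
\Psi(\zeta)=\Bigl(\sum_\iota\chi_\iota\,e_{a'(\iota)},\ c+\sum_\iota\chi_\iota\,\Delta(\iota)\Bigr),
\qquad
\psi(\zeta)=\min\{1,\min_\iota d_\iota(\zeta)\}.
\]
For $\iota\ne\iota'$ we have $d_\iota+d_{\iota'}\ge1$. Hence
\begin{equation}\label{exact}
d_\iota(\zeta)\le1/4\quad\Longrightarrow\quad\Psi(\zeta)=(e_{a'(\iota)},\,c+\Delta(\iota)).
\end{equation}
The function $\psi$ is an alarm. It vanishes at configurations from which the machine can move.

Both functions are built from rational affine maps and positive parts. So $(\Psi,-\Psi,\psi)$ can be computed from $(\zeta,-\zeta)$ in some number $D$ of stages, each of the form $z\mapsto W_lz^++b_l$ with rational coefficients. Here positive parts are taken coordinatewise, and a number $x$ is carried through a stage as $x^+-(-x)^+$. We let the first stage depend on its input $(z',z'')$ only through $z'^+-z''^+$.

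Let $J$ index the inputs of all $D$ stages, together with two further coordinates, the \emph{unit} $\uu$ and the \emph{alarm} $\al$. Feed the output $(\Psi,-\Psi)$ back into the first stage, and write $\psi$ into $\al$. Replace each $b_l$ by $b_lz_\uu^+$, and map the unit to $z_\uu^+$. We obtain a rational matrix $W$ and a Lipschitz map $\Phi(z)=Wz^+$ on $\R^J$. Write $\zeta(z)=z'^+-z''^+$ for the input of the first stage. If $z_\uu=1$, then
\begin{equation}\label{net}
\zeta(\Phi^Dz)=\Psi(\zeta(z)),\qquad(\Phi^Dz)_\al=\psi(\zeta(z)).
\end{equation}
Thus $\Phi$ runs $D$ interleaved copies of the machine.

Let $\|W\|\ge1$ be the largest absolute row sum. Choose $\Lambda$ large, and a multiple $\lambda$ of $8$ for which $\lambda W$ is an integer matrix, such that
\begin{equation}\label{lambda}
2(3\Lambda)^{0.55}\le\lambda\le\frac{\Lambda}{10\|W\|}.
\end{equation}
Add one more coordinate $\ww$, the \emph{latch}. Let $A=(a_{ij})$ be the integer matrix on $J\cup\{\ww\}$ which equals $\lambda W$ on $J\times J$ and whose only other nonzero entries are
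\[
a_{\ww\ww}=10\Lambda,\qquad a_{\ww\al}=\lambda,\qquad a_{\ww\uu}=-\lambda/8 .
\]
Its absolute row sums are at most $11\Lambda$.

\subsection{Registers}

For $k\in\Z/3\Z$ and $j\in J\cup\{\ww\}$ we take two memory variables $X_{kj},Y_{kj}$. They form a \emph{register}, whose \emph{content} is the value of $Y_{kj}$ minus the value of $X_{kj}$. The registers with a given $k$ form \emph{block} $k$. Put $L=50\Lambda$. The graph $G_k$ is the disjoint union of the following pieces, all on fresh leaves.
\begin{itemize}
\item \emph{Transfer.} For each $j$, a star whose centre $y^j$ is a leaf of $Y_{kj}$. Its other vertices are one leaf $x^j$ of $X_{kj}$ and, for each $i$, $2a_{ij}^+$ leaves of $Y_{k+1,i}$ and $2(-a_{ij})^+$ leaves of $X_{k+1,i}$. We also add one isolated leaf of $X_{kj}$.
\item \emph{Reset.} For each $j$, an edge between a leaf of $X_{k+2,j}$ and a leaf of $Y_{k+2,j}$.
\item \emph{Lift.} $L$ isolated leaves of each variable of block $k+1$, and $2L$ isolated leaves of each variable of block $k+2$.
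\end{itemize}
The brake is the vertex $x^\ww$ of $G_0$. This completes the construction, which for fixed $K$ is clearly algorithmic.

In phase $k$ the contents of block $k$ are transferred to block $k+1$, and block $k+2$ is cleared. Let $z(k)$ be the vector of contents of block $k$ at time $t_k$, and put
\[
\varepsilon_k=t_{k+1}^{1/3}+\max_v\sup_{t_k\le t\le t_{k+1}}|M_v(t)-M_v(t_k)| .
\]
By \eqref{doob}, $\varepsilon_k=O(t_{k+1}^{0.55})$.

\begin{lem}\label{reg}
Almost surely, for all large $k$, the contents of block $k+1$ at time $t_k$ are $O(t_k^{1/3})$, and
\begin{equation}\label{rec}
z_i(k+1)=\sum_ja_{ij}\min\{z_j(k)^+,2\ell_k\}+O(\varepsilon_k).
\end{equation}
If $k\equiv0$, the time in phase $k$ at which the brake would be accepted is $\min\{z_\ww(k)^+/2,\ell_k\}+O(\varepsilon_k)$.
\end{lem}

\Proof By Lemma \ref{clock}, the work coin acts through $G_k$ in phase $k$, outside a set of times of measure $O(t_{k+1}^{1/3})$. All rates are bounded, so this set only contributes to the error terms. The work coin serves any one variable at rate at most $2L+1$.

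\emph{Order of the blocks.} Let $t$ be in phase $k$. Block $k+1$ was lifted at rate $2L$ in phase $k-1$. So its variables have values at least
\[
nbt+2L\ell_{k-1}+L(t-t_k)-o(t).
\]
The variables of block $k$ have values at most
\[
nbt+(2L+1)t_{k-1}+(L+22\Lambda)\ell_{k-1}+2(t-t_k)+o(t).
\]
Since $t_{k-1}\le\ell_{k-1}/10$, block $k+1$ is above block $k$ throughout phase $k$.

\emph{Reset.} At time $t_k$, a content of block $k+2$ has absolute value at most
\[
(2L+1)t_{k-1}+2\ell_{k-1}+o(t_k)\le304t_k<\ell_k/2 .
\]
During phase $k$ it has drift $1$ towards zero whenever its absolute value exceeds $2nR$. By \eqref{good} it therefore comes within $O(t_{k+1}^{1/3})$ of zero. Applying \eqref{good} again, from the last such time until $t_{k+1}$, shows that it is $O(t_{k+1}^{1/3})$ at the end of the phase. This is the first assertion, for phase $k+1$.

\emph{Transfer.} By the order of the blocks, the scan of a star is decided by $x^j$ and $y^j$. If $y^j$ is lower, it alone is accepted. Together with the isolated leaf, this leaves the drift of the content at zero. If $x^j$ is lower, the whole star except $y^j$ is accepted. Then content $j$ of block $k$ has drift $-2$, and content $i$ of block $k+1$ gains the drift $2a_{ij}$.

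Let $\theta_j(t)$ be the time in $[t_k,t]$ at which $x^j$ is lower. Content $j$ equals $z_j(k)-2\theta_j(t)+O(\varepsilon_k)$. Its sign determines the order of $x^j$ and $y^j$ whenever its absolute value exceeds $2nR$. So $\theta_j$ grows at unit speed while $2\theta_j<z_j(k)-C\varepsilon_k$, and does not grow once $2\theta_j>z_j(k)+C\varepsilon_k$. Hence
\[
\theta_j(t_{k+1})=\min\{z_j(k)^+/2,\ell_k\}+O(\varepsilon_k).
\]
The lifts do not change the drift of any content. The remaining assertions follow. \Cox

Write $z_J$ for the coordinates in $J$. By \eqref{lambda} and \eqref{rec},
\[
\|z_J(k+1)\|_\infty\le\frac\Lambda{10}\|z_J(k)\|_\infty+O(t_{k+1}^{0.55}).
\]
So $z_J(k)=o(t_k)$, and eventually
\begin{equation}\label{recJ}
z_J(k+1)=\lambda\Phi(z_J(k))+O(\varepsilon_k).
\end{equation}
In particular $z_\uu(k+1)=\lambda z_\uu(k)^++O(\varepsilon_k)$. By \eqref{geom} and \eqref{lambda}, the limit $U=\lim\lambda^{-k}z_\uu(k)^+$ exists, and
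\begin{equation}\label{unit}
|z_\uu(k)^+-U\lambda^k|\le C\sum_{i\ge k}\lambda^{k-i}\varepsilon_i .
\end{equation}

\subsection{The unit rises above the noise}

\begin{lem}\label{Upos}
Almost surely $U>0$.
\end{lem}

\Proof For an integer $j$, let $\sigma$ be the first time after $j$ at which the lowest clock variable changes. This is a stopping time. For each of the three unit registers, consider the increment over $[\sigma,2\sigma]$ of $\sum_{v\in Y}M_v-\sum_{v\in X}M_v$. Let $\xi\sqrt\sigma$ be the least of these three increments. Put
\[
e=\max_v\sup_{t\ge2\sigma}\frac{|M_v(t)-M_v(2\sigma)|}{\sqrt\sigma\,(t/\sigma)^{0.55}} .
\]

For large $j$, the time $\sigma$ is within $O(t_k^{1/3})$ of some $t_k$. The unit register of block $k+1$ begins phase $k$ with content $O(t_k^{1/3})$. Its drift in this phase is nonnegative, outside a set of times of measure $O(t_k^{1/3})$. Hence
\[
z_\uu(k+1)\ge\sqrt\sigma\,(\xi-Ce-1).
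\]
If $U=0$, then \eqref{unit}, \eqref{geom} and \eqref{lambda} give $z_\uu(k+1)\le C\sqrt\sigma\,(e+1)$. So on $\{U=0\}$ we have $\xi\le C(e+1)$ for all large $j$.

We show that this inequality fails with a conditional probability bounded below. By Doob's inequality, the conditional expectation of $e$ given the past at time $2\sigma$ is bounded by a constant.

Each of the three increments defining $\xi$ is a sum of two parts. The first comes from the coins (a). It is an increment of a centred compound Poisson process with positive variance, and these parts are independent for the three registers. The second comes from the work coin. It has second moment at most $C\sigma$, even given the first parts, because the firings of the work coin and their exponential increments are independent of those of the coins (a). By the central limit theorem and Chebyshev's inequality, for every $\vartheta$ and all large $j$, the event $\{\xi\ge\vartheta\}$ has probability at least $c(\vartheta)>0$ given the past at time $\sigma$.

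Together with Markov's inequality for $e$, this shows that $\xi>C(e+1)$ has conditional probability at least some $c>0$, for all large $j$. By L\'evy's zero--one law it occurs for infinitely many $j$, almost surely. Hence $\P(U=0)=0$. \Cox

Now put
\[
\hat z(k)=\frac{z_J(k)}{U\lambda^k},\qquad
\zeta_k=\zeta(\hat z(k)),\qquad
\delta_k=\frac1U\sum_{i\ge k}\lambda^{-i}t_{i+1}^{0.55}.
\]
Then $\delta_{k+1}\le\delta_k/2$ for large $k$. By \eqref{recJ}, \eqref{unit} and \eqref{net},
\begin{equation}\label{sim}
\hat z_\uu(k)=1+O(\delta_k),\qquad
\zeta_{k+D}=\Psi(\zeta_k)+O(\delta_k),\qquad
\hat z_\al(k+D)=\psi(\zeta_k)+O(\delta_k).
\end{equation}

\begin{lem}\label{latch}
Suppose that \eqref{rec} and \eqref{sim} hold from index $k$ on, that $\delta_k$ is below a sufficiently small constant, and that $\psi(\zeta_k)\ge1/4$. Then $S(t)=o(t)$.
\end{lem}

\Proof The row of the latch in \eqref{rec} reads
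\begin{equation}\label{wrow}
z_\ww(i+1)=10\Lambda\min\{z_\ww(i)^+,2\ell_i\}+U\lambda^{i+1}\bigl(\hat z_\al(i)^+-\tfrac18+O(\delta_i)\bigr).
\end{equation}
So $z_\ww(i)\ge U\lambda^i/10$ for $i=k+D+1$. Whenever this inequality holds, $\Lambda\ge10\lambda$ and $2\ell_i\ge z_\uu(i)$ give
\[
z_\ww(i+1)\ge9\Lambda\min\{z_\ww(i),2\ell_i\},
\]
and the inequality holds again for $i+1$. Since $\ell_{i+1}\le2\Lambda\ell_i$, the ratio $z_\ww(i)/(2\ell_i)$ grows geometrically until it exceeds one, and then stays above one. By Lemma \ref{reg}, the brake is then accepted during all but $O(\varepsilon_i)$ of each phase $i\equiv0$. \Cox

\subsection{Proof of Theorem \ref{T2}}

\noindent{\bf Mortal machines.} We claim that almost surely $\psi(\zeta_k)\ge1/4$ for infinitely many $k$. Suppose not, and take a large $k$ beyond the last such index. For each $l\ge0$ there is an $\iota_l=(a_l,\epsilon^l)\in{\cal I}$ with $d_{\iota_l}(\zeta_{k+lD})<1/4$. By \eqref{exact} and \eqref{sim} we have $a_{l+1}=a'(\iota_l)$.

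Let $c^0$ be an integer vector nearest to the counter part of $\zeta_k$, and put $c^{l+1}=c^l+\Delta(\iota_l)$. The errors in \eqref{sim} have a small sum. So each coordinate of $c^l$ is within $0.6$ of the corresponding counter of $\zeta_{k+lD}$. If $\epsilon^l_i=0$, that counter has absolute value less than $1/4$, and so $c^l_i=0$. If $\epsilon^l_i=1$, it exceeds $3/4$, and so $c^l_i\ge1$. Thus $(a_l,c^l)_{l\ge0}$ is an infinite run of the machine, which is a contradiction.

Lemma \ref{latch} and Proposition \ref{output} now give $\bar m(t)/t\to\Gamma$ almost surely.

\medskip\noindent{\bf Prescribing the initial contents.} Fix $z^0\in\R^J$ with $z^0_\uu=1$, and let $T$ be large. We prescribe a state at time $T$. In it, all vertices of a variable have the same level, and the value of each variable exceeds $nbT$ by the following amount:
\begin{itemize}
\item $3\Lambda T$ for clock variable $1$, and $0$ for the other two;
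\item $T$ for all variables of block $1$, and $0$ for all variables of block $2$;
\item in block $0$, nonnegative amounts of order $T^{0.7}$ which make the contents $T^{0.7}z^0$ on $J$ and $0$ in the latch.
\end{itemize}
The switches have level $2T$. With positive probability no particle at all arrives before time $T$, the first arrivals at the hubs, leaves and switches lie within $1/P$ of these levels, and $x_2\ge x_0$ initially.

Condition on this event. As $T\to\infty$, with probability tending to one, ${\cal G}(T,T)$ holds, and \eqref{doob} and the level bounds of Lemma \ref{order} hold for all $t\ge T$. The deposition process then agrees with the program from time $T$ on. The clock starts at $t_0=T$, with $\ell_0$ within $10\%$ of $\Lambda T$ up to a bounded error. So \eqref{geom} and the ratio bounds of Lemma \ref{clock} hold from $k=0$.

Lemma \ref{reg} also holds from $k=0$. Indeed, in phase $0$ block $1$ is empty and is above block $0$ by the choice of the offsets. In later phases the offsets are absorbed by the term $(2L+1)t_{k-1}$ in its proof. Hence \eqref{recJ}, \eqref{unit} and \eqref{sim} hold from $k=0$, with
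\[
U=(1+o(1))T^{0.7},\qquad\hat z(0)=z^0+O(T^{-0.15}),\qquad\delta_0=O(T^{-0.15}).
\]

\medskip\noindent{\bf Machines that are not mortal.} Let $\zeta^*$ encode a configuration from which the machine runs forever. Choose $z^0$ with $z^0_\al=0$, such that each of the $D$ stages holds the input that it receives in the computation of $\Psi(\zeta^*)$. Then, up to $O(T^{-0.15})$, we have $\zeta_0=\zeta^*$, and $\zeta_k=\Psi(\zeta^*)$ and $\hat z_\al(k)=0$ for $1\le k\le D$.

By \eqref{exact}, \eqref{sim} and induction, every $\zeta_k$ is within $O(T^{-0.15})$ of a configuration of the infinite run. Here we use that $\Psi$ restores the state exactly, and that the errors in the counters are summable. So $\hat z_\al(k)=O(T^{-0.15})$ for all $k$. Then \eqref{wrow} gives $z_\ww(k)<0$ for all $k\ge1$. By Lemma \ref{reg}, $S(t)=S_0(t)+o(t)$. The second case of Proposition \ref{output} therefore has positive probability, and it implies \eqref{osc}.

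Choose instead $z^0_\uu=1$ and all other coordinates zero. Then $\psi(\zeta_0)\ge1/2$, and Lemma \ref{latch} applies with $k=0$. So the first case of Proposition \ref{output} has positive probability as well.

The two parts of Theorem \ref{T2} are proved. They show that $m(t)/t$ converges almost surely if and only if the machine is mortal, and the last assertion follows. \Cox

\subsection{Failure of concentration}

It remains to prove the second part of Theorem \ref{T1}. Take the graph of Theorem \ref{T2} for $K=2$ and a machine that is not mortal. Since $m(t)/t\to\gamma_G$ with positive probability,
\[
\liminf_{t\to\infty}\P\bigl(m(t)\le1.1\,\gamma_Gt\bigr)>0 .
\]
The second case of Proposition \ref{output} also has positive probability. In that case $m(t)\ge1.5\,\gamma_Gt$ on a set of integers which, by \eqref{geom}, has positive lower logarithmic density. Applying Fatou's lemma to the logarithmic averages gives
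\[
\limsup_{t\to\infty}\P\bigl(m(t)\ge1.5\,\gamma_Gt\bigr)>0 .
\]
Hence ${\rm Var}\,m(t)\ge ct^2$ along a sequence of times, for some $c>0$. \Cox

\end{document}
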